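# The synthetic instrument revisited: From counting votes to counting zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

When many exposures share a few unmeasured confounders, their effects on an outcome may be sparse even though their associations with it are dense. Tang, Kong and Wang showed that, with $p$ exposures, $q$ confounders and a plurality condition, the effects are identifiable if and only if fewer than $p-q$ of them are nonzero. In this paper, we replace their argument by one orthogonal projection and one binomial coefficient. The proof uses no lemmas, and it shows that the plurality condition is equivalent to the absence of spurious sparse solutions. We also construct the observationally equivalent models behind the "only if" part. The same projection yields short proofs of the accompanying error bounds. In high dimensions, two lemmas replace ten, and no asymptotic theory for factor models is needed.

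## 1 Introduction

Sparsity usually serves to make an identified parameter easier to estimate. Under unmeasured confounding it can also supply the identification. Consider exposures $X\in\mathbb R^p$, an outcome $Y$ and latent confounders $U\in\mathbb R^q$, related by

$$X=\Lambda U+\epsilon_x, \tag{1}$$

$$Y=X^{\mathrm T}\dot\beta+g(U)+\epsilon_y, \tag{2}$$

where $g$ is unknown and $\dot\beta$ is the causal parameter. A combination $a^{\mathrm T}X$ with $\Lambda^{\mathrm T}a=0$ does not involve $U$, so it can act as an instrument. Tang, Kong and Wang (2023), henceforth TKW, call these combinations *synthetic instruments*. Their main theorem states that, under a plurality condition, $\dot\beta$ is identifiable exactly when $\|\dot\beta\|_0<p-q$, and that a sparse two-stage regression then recovers it.

We make two contributions. First, we give a simpler proof of this theorem. The original proof computes the first-stage coefficient matrix, establishes identities for it, and uses them to solve the normal equations (TKW, Lemmas S.1–S.4). It then argues by contradiction, through a claim about overlapping supports, a choice of $q+1$ special index sets and a comparison of nested minimization problems. We obtain the least-squares solutions directly from Pythagoras' theorem. We then observe that a solution with $z$ zeros receives exactly $\binom zq$ votes. This turns the plurality condition into the desired statement about sparsity.

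Second, we shorten the estimation theory. TKW use seven lemmas for fixed $p$ and ten for diverging $p$. We use one lemma in both regimes and one more when $p$ diverges.

### 1.1 Related works

The synthetic instrument, the voting scheme and the theorems are due to TKW. We know of no proof of their identification theorem other than theirs. We rederive two facts that they also use, namely that the solutions form an affine space and that each vote is unique. Looking at $q$-subsets of the zeros of a solution is their idea too. Our change is to count all these subsets at once. The affine space also underlies Miao et al. (2023), who assume $\|\dot\beta\|_0\le(p-q)/2$. Pfister and Peters (2022) prove uniqueness of a sparsest solution for observed instruments, under different conditions.

The plurality rule comes from the literature on invalid instruments (Guo et al., 2018). For one exposure, Lin et al. (2022) relate it to choosing the sparsest model. For several exposures, Mei et al. (2026) formulate it by counting the hyperplanes through a candidate effect. Our equivalence (4) is a counterpart of these observations. Our construction of equivalent models follows the Gaussian examples of D'Amour (2019) and the ellipsoid of compatible effects in Zheng et al. (2021).

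For estimation, we use the usual basic inequality for $\ell_0$-constrained least squares (Raskutti et al., 2011). TKW control the principal components through results of Fan et al. (2013) and Guo et al. (2022). Bounds like our Lemma S.2 are known in the factor model literature (Fan et al., 2013, 2022), and we give a short direct proof. It combines a second-moment bound, as in Bai and Ng (2020), with a two-sided perturbation argument in the manner of Wedin (1972). It needs no rotation matrix and no analysis of estimated loadings.

### 1.2 Outline of this paper

Section 2 sets up the model. Section 3 explains the count and states the identification theorem. Section 4 treats estimation, and Section 5 is a short discussion. All proofs are in the supplementary material below. The proof of the main theorem, in Section S.3.1, can be read directly after Section 3.

## 2 Framework, notation, and identifiability

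### 2.1 The model

Let $1\le q<p$. All variables in (1) and (2) are centered and square integrable, and $\operatorname{Cov}(U)=I_q$. The variables $U,\epsilon_x,\epsilon_y$ are mutually uncorrelated, and $g(U)$ is uncorrelated with $\epsilon_x$. The last property, which TKW also use, is automatic if $g$ is linear or if $\epsilon_x$ is independent of $U$. Write

$$\Sigma=\operatorname{Cov}(X),\qquad D=\operatorname{Cov}(\epsilon_x),\qquad w=g(U)+\epsilon_y,\qquad s=\|\dot\beta\|_0 .$$

We keep the labels of TKW for the conditions.

- **A1** (Invertibility) $\Sigma$ is invertible, and so is every $q\times q$ submatrix of $\Sigma^{-1}\Lambda$.
- **A2** The observed distribution determines $\Lambda$ up to a rotation.
- **A3** (Sparsity) $s<p-q$.

Condition A2 expresses a restriction on the admissible pairs $(\Lambda,D)$, such as a diagonal $D$ with $p\ge2q+1$. Its particular form will not matter.

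### 2.2 The synthetic instrument and the plurality rule

The synthetic instruments span the space $\{a^{\mathrm T}X:\Lambda^{\mathrm T}a=0\}$. Let $\Pi$ be the orthogonal projection onto this space in $L^2$. The first-stage linear regression gives $\widetilde X=(\Pi X_1,\dots,\Pi X_p)^{\mathrm T}$. The second-stage loss and its set of minimizers are

$$\Phi(\beta)=\mathbb E(Y-\widetilde X^{\mathrm T}\beta)^2,\qquad \mathcal M=\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\Phi(\beta).$$

An *expert* is a set $J\subset\{1,\dots,p\}$ of size $q$. It *votes* for the minimizer of $\Phi$ subject to $\beta_J=0$, which we shall see is unique. The expert is *wrong* if $\dot\beta_J\ne0$.

- **A4** (Plurality rule) No vector receives the votes of more than $q$ wrong experts.

### 2.3 Identifiability of the causal effect

A *representation* is an admissible choice of parameters and latent variables that satisfies the model, A1 and A4, and generates the observed law of $(X,Y)$. We call $\dot\beta$ *identifiable* if every representation has the same causal parameter.

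One degenerate case must be excluded from any claim of non-identifiability. If $Y=X^{\mathrm T}b$ almost surely and $D$ is invertible, then $0=\operatorname{Cov}(\epsilon_x,w)=D(b-\dot\beta)$, so $\dot\beta=b$ whatever its sparsity. For the claim of non-identifiability, and only there, we take $Y$ not to be an exact linear function of $X$.

## 3 Identifying causal effects via a count of zeros

### 3.1 An example

Take $p=3$, $q=1$, $\Lambda=(1,1,1)^{\mathrm T}$ and $D=I_3$. Then $\mathcal M$ is the line through $\dot\beta$ in the direction $(1,1,1)$. Expert $\{j\}$ votes for the point where this line meets the plane $\beta_j=0$.

If $\dot\beta=(0,0,1)$, two experts vote for $(0,0,1)$ and one votes for $(-1,-1,0)$. If $\dot\beta=(0,1,2)$, the three votes go to $(0,1,2)$, $(-1,0,1)$ and $(-2,-1,0)$. In both cases each point of the line has as many votes as it has zeros. Limiting the votes for a false solution is therefore the same as limiting its zeros.

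### 3.2 The general case

For general $q$, the line becomes the affine space

$$\mathcal M=\{\dot\beta+\Sigma^{-1}\Lambda\alpha:\alpha\in\mathbb R^q\}, \tag{3}$$

and a point with $z$ zeros has $\binom zq$ votes. We prove that, under A1,

$$\text{A4 holds}\iff \|b\|_0\ge p-q\ \text{ for every } b\in\mathcal M\setminus\{\dot\beta\}. \tag{4}$$

This equivalence leads to the main theorem.

**Theorem 1** (TKW, Theorem 1). *Assume models (1) and (2) and Conditions A1, A2 and A4.*

1. *If A3 holds, then $\dot\beta$ is identifiable. It is the unique minimizer of $\Phi(\beta)$ subject to $\|\beta\|_0<p-q$.*
2. *If A3 fails, then every $b\in\mathcal M$ has $\|b\|_0\ge p-q$, and $\dot\beta$ is not identifiable.*

**Remark 1.** For part 2, the proof of TKW ends once it has shown that $\mathcal M$ has no sparse point. Steps 1 and 2 of our proof reach the same conclusion, and they replace the whole original argument. Step 3 adds a continuum of representations, which gives non-identifiability in the sense of Section 2.3. If $(X,Y)$ is Gaussian, their confounders and errors are jointly Gaussian and hence mutually independent.

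## 4 Estimation via the same projection

### 4.1 Estimation

Stack $n$ independent observations as $\mathbf X=\mathbf U\Lambda^{\mathrm T}+\mathbf E$ and $\mathbf Y=\mathbf X\dot\beta+\mathbf w$. As in the theory of TKW, $q$ is known and the tuning parameter equals $s$. We assume $s\ge1$, since the case $s=0$ is trivial. Given an estimate $\widehat\Lambda$, let $\widehat\Pi$ project $\mathbb R^n$ orthogonally onto $\{\mathbf Xa:\widehat\Lambda^{\mathrm T}a=0\}$. The estimator is

$$\widehat{\mathbf X}=\widehat\Pi\mathbf X,\qquad \widehat\beta\in\operatorname*{arg\,min}_{\|\beta\|_0\le s}\|\mathbf Y-\widehat{\mathbf X}\beta\|_2^2 .$$

When $p$ diverges, $\widehat\Lambda$ is the principal component estimator. Its columns are multiples of the $q$ leading right singular vectors of $\mathbf X$. Let $\mathcal A$ and $\widehat{\mathcal A}$ be the supports of $\dot\beta$ and $\widehat\beta$.

### 4.2 Theoretical properties

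**Assumption 1** (Fixed $p$).

- **B1** The model does not change with $n$.
- **B2** $U,\epsilon_x,\epsilon_y$ are mutually independent.
- **B3** $\|\widehat\Lambda-\Lambda O\|_2=O_p(n^{-1/2})$ for some orthogonal matrix $O$.
- **B4** For some $c>0$, $\theta^{\mathrm T}\operatorname{Cov}(\widetilde X)\theta\ge c\|\theta\|_2^2$ whenever $\|\theta\|_0\le2s$.

**Theorem 2** (TKW, Theorem 2). *Under A1 and B1–B4, $\|\widehat\beta-\dot\beta\|_1=O_p(n^{-1/2})$ and $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$.*

Each of the next four conditions follows from the condition of TKW with the same label.

**Assumption 2** (Diverging $p$).

- **C1** $n=O(p)$ and $s\log p/n\to0$.
- **C2** The eigenvalues of $D$ and $\Lambda^{\mathrm T}\Lambda/p$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$, and $\operatorname{Var}g(U)$ is bounded.
- **C3** $U,\epsilon_x,\epsilon_y$ are mutually independent, $\operatorname{Var}\epsilon_y$ is bounded, and all $X_j$ and $\epsilon_{x,j}$ are sub-Gaussian with a common bounded parameter.
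- **C4** For some $c_3,c_4>0$, $\min_{j\in\mathcal A}|\dot\beta_j|\ge n^{c_3-1/2}$ and $s^2\log p\le n^{2c_3-c_4}$.

**Theorem 3** (cf. TKW, Theorem 3). *Assume C1–C3 and at least one of the following:*

- *(a) $v^{\mathrm T}\epsilon_x$ is sub-Gaussian with a bounded parameter, uniformly over unit vectors $v$;*
- *(b) $s^2\log p/n\to0$.*

*Then $\|\widehat\beta-\dot\beta\|_1=O_p(s\sqrt{\log p/n})$. If C4 also holds, then $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$.*

**Remark 2.** TKW state sub-Gaussianity coordinate by coordinate, but the proof of their Lemma S.19 treats $D^{-1/2}\epsilon_x$ as a sub-Gaussian vector. Case (a) thus gives their theorem under the hypothesis that their proof uses. Case (b) shows that the coordinatewise hypothesis suffices whenever their error bound tends to zero. We claim nothing when both (a) and (b) fail.

**Remark 3.** The bound of TKW has an extra factor $q+1$. This does not change the rate, because C2 and C3 force $q$ to be bounded. Indeed, if $\lambda_j^{\mathrm T}$ is the $j$th row of $\Lambda$, then

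$$c_1q\le\operatorname{tr}(\Lambda^{\mathrm T}\Lambda/p)\le\max_j\|\lambda_j\|_2^2\le\max_j\operatorname{Var}X_j=O(1). \tag{5}$$

## 5 Discussion

Equivalence (4) describes exactly what the plurality rule assumes: no least-squares solution other than the truth has more than $q$ zeros. Given A1, the statements about minimizers in Theorem 1 therefore hold under no weaker condition. Our argument uses the linearity of (2) in $X$, through (3). We have not treated the extension of TKW to nonlinear causal functions.

---

# Supplementary material

Section S.1 states two lemmas, which are needed only for estimation. Section S.2 proves them, and Section S.3 proves the theorems.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The $k$th largest singular value of a matrix is $\sigma_k$. A subscript $j$ on a bold matrix selects its $j$th column.

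Under C1 and C3, the sub-Gaussian tail bound and a union bound give

$$\max_{i,j}|\mathbf E_{ij}|=O_p(\sqrt{\log p}),\qquad \|\mathbf E^{\mathrm T}v\|_\infty=O_p(\|v\|\sqrt{\log p}) \tag{S1}$$

for any random $v\in\mathbb R^n$ independent of $\mathbf E$. The second bound follows by conditioning on $v$.

## S.1 Lemmas

**Lemma S.1.** *If $\kappa>0$ and $\|\widehat{\mathbf X}\theta\|^2\ge\kappa n\|\theta\|^2$ whenever $\|\theta\|_0\le2s$, then*

$$\|\widehat\beta-\dot\beta\|_1\le\frac{4s}{\kappa n}\|\widehat{\mathbf X}^{\mathrm T}\mathbf w\|_\infty .$$

**Lemma S.2.** *Under C1–C3, the principal component estimator satisfies $\max_j\|\widehat{\mathbf X}_j-\mathbf E_j\|=O_p(\sqrt{\log p})$.*

## S.2 Proofs of lemmas

**Proof of Lemma S.1.** By Pythagoras' theorem,

$$\|\mathbf Y-\widehat{\mathbf X}\beta\|^2=\|(I-\widehat\Pi)\mathbf Y\|^2+\|\widehat\Pi\mathbf w-\widehat{\mathbf X}(\beta-\dot\beta)\|^2 .$$

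Put $\delta=\widehat\beta-\dot\beta$, which has at most $2s$ nonzero entries. The loss at $\widehat\beta$ is at most the loss at $\dot\beta$, which gives the middle inequality in

$$\frac{\kappa n}{2s}\|\delta\|_1^2\le\|\widehat{\mathbf X}\delta\|^2\le2\mathbf w^{\mathrm T}\widehat{\mathbf X}\delta\le2\|\widehat{\mathbf X}^{\mathrm T}\mathbf w\|_\infty\|\delta\|_1 .\qquad\square$$

**Proof of Lemma S.2.**

*Step 1: moments.* By (5), $q$ and $\max_j\|\lambda_j\|$ are bounded. Since $c_1\|U\|^2\le p^{-1}\sum_j(X_j-\epsilon_{x,j})^2$, Jensen's inequality and C3 give $\mathbb E\|U\|^4=O(1)$. By Chebyshev's inequality, $\mathbf U^{\mathrm T}\mathbf U/n=I_q+o_p(1)$, so $\sigma_q(\mathbf U)=\sqrt n\{1+o_p(1)\}$. Moreover,

$$\mathbb E\|\mathbf E\Lambda\|_F^2=n\operatorname{tr}(\Lambda^{\mathrm T}D\Lambda)=O(np),\qquad \mathbb E\|\mathbf E^{\mathrm T}\mathbf E-nD\|_F^2=n\sum_{j,k}\operatorname{Var}(\epsilon_{x,j}\epsilon_{x,k})=O(np^2).$$

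As $n=O(p)$, it follows that $\|\mathbf E\Lambda\|=O_p(p)$ and $\|\mathbf E\|^2=O_p(p\sqrt n)$.

*Step 2: the first stage removes almost all of $\mathbf U$.* Let $H$ and $P$ be the projections onto the $q$ leading left and right singular vectors of $\mathbf X$, respectively. The sample instruments span the column space of $\mathbf X(I-P)$, so the singular value decomposition gives $\widehat{\mathbf X}=\mathbf X(I-P)=(I-H)\mathbf X$. With $R=(I-H)\mathbf U$, this reads

$$\widehat{\mathbf X}=\mathbf U\Lambda^{\mathrm T}(I-P)+\mathbf E(I-P)=R\Lambda^{\mathrm T}+(I-H)\mathbf E. \tag{S2}$$

Since $\mathbf X-\mathbf E$ has rank at most $q$, we have $\|\widehat{\mathbf X}\|=\sigma_{q+1}(\mathbf X)\le\|\mathbf E\|$. The first expression in (S2) then gives

$$\|(I-P)\Lambda\|\le 2\|\mathbf E\|/\sigma_q(\mathbf U).$$

Multiply the second expression on the right by $\Lambda$, and use $\widehat{\mathbf X}\Lambda=\widehat{\mathbf X}(I-P)\Lambda$. This yields

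$$c_1p\|R\|\le\|R\Lambda^{\mathrm T}\Lambda\|\le\frac{2\|\mathbf E\|^2}{\sigma_q(\mathbf U)}+\|\mathbf E\Lambda\|=O_p(p).$$

Hence $\|R\|=O_p(1)$.

*Step 3: the first stage removes little of $\mathbf E$.* With probability tending to one, $H\mathbf U=\mathbf U-R$ has smallest singular value at least $\sqrt n/2$. Its columns then span the range of $H$, and therefore

$$\|H\mathbf E_j\|\le\frac2{\sqrt n}\|(\mathbf U-R)^{\mathrm T}\mathbf E_j\|\le\frac2{\sqrt n}\bigl(\|\mathbf U^{\mathrm T}\mathbf E_j\|+\|R\|\,\|\mathbf E_j\|\bigr).$$

By (S1), both $\max_j\|\mathbf U^{\mathrm T}\mathbf E_j\|$ and $\max_j\|\mathbf E_j\|$ are $O_p(\sqrt{n\log p})$. Thus $\max_j\|H\mathbf E_j\|=O_p(\sqrt{\log p})$. Finally, (S2) gives $\widehat{\mathbf X}_j-\mathbf E_j=R\lambda_j-H\mathbf E_j$. $\square$

## S.3 Proofs of theorems

### S.3.1 Proof of Theorem 1

*Step 1: project.* If $\Lambda^{\mathrm T}a=0$, then $a^{\mathrm T}X=a^{\mathrm T}\epsilon_x$ is uncorrelated with $w$. Hence $\Pi w=0$ and $\Pi Y=\widetilde X^{\mathrm T}\dot\beta$. By Pythagoras' theorem,

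$$\Phi(\beta)=\Phi(\dot\beta)+\bigl\|\Pi\{X^{\mathrm T}(\beta-\dot\beta)\}\bigr\|_{L^2}^2 .$$

The last term vanishes exactly when $a^{\mathrm T}\Sigma(\beta-\dot\beta)=0$ for all $a$ with $\Lambda^{\mathrm T}a=0$. This means that $\Sigma(\beta-\dot\beta)$ lies in the column space of $\Lambda$, which proves (3).

*Step 2: count.* By (3) and A1, exactly one point of $\mathcal M$ vanishes on a given $q$-set $J$. Being a global minimizer, that point is the vote of $J$. So

$$J\text{ votes for }b\in\mathcal M\iff b_J=0 .$$

In particular, the wrong experts are exactly those that do not vote for $\dot\beta$. A point $b\in\mathcal M\setminus\{\dot\beta\}$ with $z$ zeros therefore has exactly $\binom zq$ votes, all from wrong experts. Since $\binom zq\le q$ if and only if $z\le q$, we obtain (4).

Both statements about minimizers follow from (4) and $\dot\beta\in\mathcal M$. By A2, all representations have the same $\Pi$ and hence the same $\mathcal M$. By (4), a point of $\mathcal M$ with fewer than $p-q$ nonzero entries is the causal parameter of every representation. So A3 implies identifiability.

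*Step 3: equivalent models when A3 fails.* Write the ordinary linear regression of $Y$ on $X$ as $Y=X^{\mathrm T}b_0+r$, with $\tau^2=\operatorname{Var}r>0$. Put

$$L=\Sigma^{-1}\Lambda,\qquad \Omega=\operatorname{Cov}(U-L^{\mathrm T}X)=I_q-L^{\mathrm T}\Sigma L .$$

Take any $\gamma\in\mathbb R^q$ with $\gamma^{\mathrm T}\Omega\gamma\le\tau^2$. By the Cauchy–Schwarz inequality, $\Omega-\Omega\gamma\gamma^{\mathrm T}\Omega/\tau^2$ is positive semidefinite. Let $N$ be a centered Gaussian vector with this covariance, independent of $(X,Y)$, and set

$$V=\Omega\gamma\,r/\tau^2+N,\qquad U'=L^{\mathrm T}X+V .$$

Then $V$ is uncorrelated with $X$, $\operatorname{Cov}(V)=\Omega$ and $\operatorname{Cov}(V,r)=\Omega\gamma$. It follows that $\operatorname{Cov}(U')=I_q$ and $\operatorname{Cov}(X,U')=\Lambda$. Thus $X-\Lambda U'$ is uncorrelated with $U'$ and has covariance $D$. Also,

$$Y=X^{\mathrm T}(b_0-L\gamma)+\gamma^{\mathrm T}U'+(r-\gamma^{\mathrm T}V),$$

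where the last term is uncorrelated with $X$ and $V$, and hence with $U'$ and $X-\Lambda U'$.

The same $(X,Y)$ therefore satisfies (1) and (2) with the same $(\Lambda,D)$ and with causal parameter $b_0-L\gamma$. Conditions A1 and A2 are unchanged. Condition A4 holds by (4), because no point of $\mathcal M$ has fewer than $p-q$ nonzero entries. As $L$ has rank $q$, distinct $\gamma$ give distinct causal parameters. So $\dot\beta$ is not identifiable. $\square$

### S.3.2 Proof of Theorem 2

By A1, $\Lambda$ has rank $q$. Let the columns of $B$ be a basis of $\ker\Lambda^{\mathrm T}$. By B3, $\widehat\Lambda^{\mathrm T}B=(\widehat\Lambda-\Lambda O)^{\mathrm T}B=O_p(n^{-1/2})$. Hence

$$\widehat B=B-\widehat\Lambda(\widehat\Lambda^{\mathrm T}\widehat\Lambda)^{-1}\widehat\Lambda^{\mathrm T}B=B+O_p(n^{-1/2})$$

is well defined and is a basis of $\ker\widehat\Lambda^{\mathrm T}$, with probability tending to one.

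Put $S=\mathbf X^{\mathrm T}\mathbf X/n$ and $\widehat G=(\widehat B^{\mathrm T}S\widehat B)^{-1}\widehat B^{\mathrm T}S$, so that $\widehat{\mathbf X}=\mathbf X\widehat B\widehat G$. Since $S\to\Sigma$ in probability, $\widehat G$ converges to its population counterpart, and $\widehat{\mathbf X}^{\mathrm T}\widehat{\mathbf X}/n\to\operatorname{Cov}(\widetilde X)$. By B4, Lemma S.1 applies with $\kappa=c/2$, with probability tending to one. Moreover,

$$\widehat{\mathbf X}^{\mathrm T}\mathbf w/n=\widehat G^{\mathrm T}\bigl\{B^{\mathrm T}\mathbf E^{\mathrm T}\mathbf w/n+(\widehat B-B)^{\mathrm T}\mathbf X^{\mathrm T}\mathbf w/n\bigr\}=O_p(n^{-1/2}),$$

because $\epsilon_xw$ has mean zero and finite variance by B2, and $\mathbf X^{\mathrm T}\mathbf w/n=O_p(1)$. This proves the rate.

For selection, note that $|\widehat{\mathcal A}|\le s=|\mathcal A|$. Consequently,

$$\|\widehat\beta-\dot\beta\|_1<\min_{j\in\mathcal A}|\dot\beta_j|\quad\Longrightarrow\quad\widehat{\mathcal A}=\mathcal A. \tag{S3}$$

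By B1, the minimum is a fixed positive number. $\square$

### S.3.3 Proof of Theorem 3

We first record the standard fact that, with probability tending to one,

$$\|\mathbf E\theta\|\ge\tfrac12\sqrt{c_1n}\,\|\theta\|\qquad\text{whenever }\|\theta\|_0\le2s. \tag{S4}$$

In case (a), we use Vershynin (2018, Theorem 4.6.1). It states that if an $n\times d$ matrix has independent, centered, isotropic rows of sub-Gaussian norm at most $K$, then its smallest singular value is at least $\sqrt n-CK^2(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is an absolute constant. Apply this to $\mathbf E_{\cdot,T}D_{T,T}^{-1/2}$ for each of the at most $p^{2s}$ sets $T$ of size $2s$, with $t^2=3s\log p$. A union bound and C1 give (S4).

In case (b), the products $\epsilon_{x,j}\epsilon_{x,k}$ have bounded sub-exponential norms. By Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3), each entry of $\mathbf E^{\mathrm T}\mathbf E/n-D$ exceeds $t\in(0,1)$ in absolute value with probability at most $2e^{-c'nt^2}$, for a constant $c'>0$. The largest entry is thus $O_p(\sqrt{\log p/n})=o_p(1/s)$. Since $\|\theta\|_1^2\le2s\|\theta\|^2$, (S4) follows.

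Now let $\Delta=\max_j\|\widehat{\mathbf X}_j-\mathbf E_j\|$, which is $O_p(\sqrt{\log p})$ by Lemma S.2. Uniformly over $\|\theta\|_0\le2s$, C1 gives

$$\|(\widehat{\mathbf X}-\mathbf E)\theta\|\le\Delta\sqrt{2s}\,\|\theta\|=o_p(\sqrt n)\,\|\theta\| .$$

By (S4), Lemma S.1 applies with $\kappa=c_1/16$, with probability tending to one. By C2 and C3, $\mathbf w$ is independent of $\mathbf E$ and $\|\mathbf w\|=O_p(\sqrt n)$. Hence (S1) gives

$$\|\widehat{\mathbf X}^{\mathrm T}\mathbf w\|_\infty\le\|\mathbf E^{\mathrm T}\mathbf w\|_\infty+\Delta\|\mathbf w\|=O_p(\sqrt{n\log p}),$$

and Lemma S.1 yields the rate.

Under C4,

$$s\sqrt{\log p/n}\le n^{-c_4/2}\min_{j\in\mathcal A}|\dot\beta_j|,$$

so (S3) gives $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$. $\square$
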